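\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\rank}{rank}

\title[Linear switching systems with a spectral gap]{Exact polynomial growth for discrete-time linear switching systems with a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider discrete-time linear switching systems, in any dimension, whose set of switching states is compact and has joint spectral radius one. Assuming that the moduli of the eigenvalues of products do not accumulate at one from below, we prove that the largest norm of a product of length $n$ is comparable to $n^k$ for an integer $k$, that the largest norm of a product of length at most $n$ is asymptotic to a constant times $n^k$, and that a system which is not Lyapunov stable has a trajectory diverging at least linearly. We give an algebraic formula for $k$ involving only products whose length is bounded in terms of the dimension and the gap. Conversely, every compact matrix semigroup without such a gap supplies a diagonal block for an infinite compact system with non-integer growth exponent.
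\end{abstract}
\maketitle

\section{Introduction}

Let $\A\subset M_d(\C)$ be nonempty and compact. The \emph{discrete-time linear switching system} with switching states $\A$ has as its trajectories the sequences $v_n=A_n\cdots A_1v_0$, where $v_0\in\C^d$ and the matrices $A_n\in\A$ are chosen freely. Its worst-case behaviour is measured by
\[a_n:=\max_{A_1,\ldots,A_n\in\A}\|A_n\cdots A_1\|,\]
and it is \emph{Lyapunov stable} when $(a_n)$ is bounded. The exponential part of this sequence is described by the \emph{joint spectral radius} $\varrho(\A):=\lim a_n^{1/n}=\inf a_n^{1/n}$. When this is nonzero we may rescale so that $\varrho(\A)=1$. The sequence $(a_n)$ is then called the \emph{rate of marginal instability}, and it satisfies $1\leq a_n\leq Cn^{d-1}$ (see \cite{Be05}, and \cite{ChMaSi12} for a refinement). We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity.

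For a single matrix we have $a_n\asymp n^k$, where $k+1$ is the size of the largest Jordan block belonging to an eigenvalue of modulus one. Jungers, Protasov and Blondel \cite{JuPrBl08} asked whether every finite set of matrices likewise has an integer growth exponent, and showed that this is so for non-negative integer matrices with $\varrho(\A)=1$. Three further positive results have since been obtained, by quite different methods. Bell, Coons and Hare \cite[Theorem 10]{BeCoHa16} proved that $a_n\asymp n^k$ for finite sets in which every nonzero eigenvalue of every product is a root of unity. This includes integer matrices with $\varrho(\A)=1$. Protasov and Jungers \cite[Theorem 1]{PrJu15} treated block triangular systems in which each diagonal block has a dominant product with a unique and simple leading eigenvalue, giving the proof for two blocks. Morris \cite{Mo23}, completing work of Guglielmi and Zennaro \cite{GuZe01}, showed that a finite subset of $M_2(\C)$ either is Lyapunov stable or has a trajectory diverging at least linearly, and found an algebraic test which separates the two cases.

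In general, however, the answer is negative. Non-integer exponents occur for compact sets in dimension two \cite{GuZe01} and for finite sets in higher dimensions \cite{PrJu15,VaMo22}. The exponent need not exist at all \cite{Mo22}, and Colbrook and Stepaniants \cite[Theorem 3.1]{CoSt26} have recently realised every non-negative real exponent by a pair of matrices. This leaves the question of what distinguishes the systems which behave like a single matrix from those which do not.

In this article we show that a single phenomenon is responsible for every counterexample. Let us say that a set of matrices has a \emph{spectral gap} if there exists $\theta\in[0,1)$ such that every eigenvalue $\lambda$ of every finite product of its elements satisfies
\begin{equation}\label{eq:gap}|\lambda|\leq\theta\qquad\text{or}\qquad|\lambda|=1.\end{equation}
If $\varrho(\A)=1$ then $|\lambda|\leq1$ automatically, so the condition only forbids these moduli from accumulating at $1$ from below.

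\begin{theorem}\label{th:main}
Let $\A\subset M_d(\C)$ be compact, and suppose that $\varrho(\A)=1$ and that $\A$ has a spectral gap. Then there is an integer $k$ with $0\leq k<d$ such that:
\begin{enumerate}[(i)]
\item We have $a_n\asymp n^k$.
\item The limit $\lim_{n\to\infty}n^{-k}\max_{1\leq m\leq n}a_m$ exists and is positive.
\item If $k=0$ then the system is Lyapunov stable, and if $k\geq1$ then it has a trajectory satisfying $\liminf_{n\to\infty}\|v_n\|/n>0$.
\end{enumerate}
\end{theorem}

The exponent can be found algebraically. A \emph{word} is a finite sequence $w$ of elements of $\A$. We write $|w|$ for its length and use the same letter $w$ for its product, the empty word giving the identity. Let $R\subseteq M_d(\C)$ be the algebra spanned by all words. For a nonempty word $s$, let $E_s\in R$ be the spectral projection of $s$ corresponding to its eigenvalues of modulus one. Call a word $w$ \emph{neutral for $s$} if all eigenvalues of $E_swE_s$, acting on the image of $E_s$, have modulus one. Let $R_s$ be the algebra generated by the matrices $E_swE_s$ with $w$ neutral for $s$, and let $\rad R_s$ be its radical, that is, its largest nilpotent ideal. Ideals will always be two-sided.

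\begin{theorem}\label{th:alg}
Under the hypotheses of Theorem \ref{th:main}, let $K$ be the ideal of $R$ generated by the radicals $\rad R_s$, and put $K^0:=R$. Then $k$ is the largest integer such that $K^k\neq0$. In particular, the system is Lyapunov stable if and only if every $R_s$ is semisimple. The ideal $K$ is unchanged if the words $s$ and $w$ in its definition are restricted to have length at most $(60/(1-\theta))^{2d^3}$.
\end{theorem}

The radical of a complex matrix algebra is the kernel of its trace form, so $k$ is computable when $\A$ is finite, has algebraic entries, and is known to satisfy \eqref{eq:gap} with a given $\theta$. For a finite set of upper triangular $2\times2$ matrices, $R_s$ has dimension at most one unless $E_s=I$. In that event $R_s$ is the unital algebra generated by $\{A\in\A\colon|\det A|=1\}$, and it is semisimple exactly when this set is simultaneously diagonalisable. This is the criterion of \cite{Mo23}.

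A block triangular system has a spectral gap if and only if each of its diagonal blocks has one. Blocks of different kinds may therefore be combined, with arbitrary entries above the diagonal.

\begin{corollary}\label{co:classes}
Let $\A$ be a finite set of complex matrices in a common block upper triangular form, with $\varrho(\A)=1$. Suppose that for each diagonal position, the corresponding set $\B$ of blocks has at least one of the following properties:
\begin{enumerate}[(a)]
\item $\varrho(\B)<1$;
\item the elements of $\B$ are integer matrices, or more generally all eigenvalues of their products have modulus $0$ or $1$;
\item the elements of $\B$ are scalar multiples of unitary matrices;
\item for some $\theta<1$, every product with spectral radius greater than $\theta$ is a power of one of finitely many products;
\item the elements of $\B$ are invertible and generate a group with no non-abelian free subgroup.
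\end{enumerate}
Then $\A$ has a spectral gap, and the conclusions of Theorems \ref{th:main} and \ref{th:alg} hold.
\end{corollary}

Case (b) contains the setting of \cite{BeCoHa16}, case (c) contains the reducible case of \cite{Mo23}, and case (d) contains the setting of \cite{PrJu15} without any assumption on leading eigenvalues. By (e), every finite set of invertible complex matrices either satisfies $a_n\asymp n^k\varrho(\A)^n$ for an integer $k$, or generates a group which contains a free group of rank two. To our knowledge Theorem \ref{th:main}(ii) is new even for integer matrices.

An individual system without a spectral gap may of course have an integer exponent. However, if we ask for a condition on the diagonal blocks which guarantees an integer exponent for all compact systems built from them, then the gap is necessary as well as sufficient.

\begin{theorem}\label{th:converse}
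Let $\Sigma\subset M_d(\C)$ be a compact semigroup which does not have a spectral gap, and let $0<\alpha<1$. Then there is an infinite compact set $\A$ of matrices of the form
\[\begin{pmatrix}P&u\\0&z\end{pmatrix},\qquad P\in\Sigma,\quad u\in\C^d,\quad|z|=1,\]
such that $\varrho(\A)=1$ and $a_n\asymp n^\alpha$.
\end{theorem}

Two features of Theorem \ref{th:main} are also unavoidable. The maximum in (ii) cannot be omitted, as is shown by a single non-unitary involution. The speed $n$ in (iii) cannot be replaced by $n^k$: the matrices
\[A=\begin{pmatrix}1&1&0\\0&1&0\\0&0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&0&0\\0&1&1\\0&0&1\end{pmatrix}\]
satisfy $\|A^nB^n\|\geq n^2$, but each trajectory is $O(n)$ because its third co-ordinate vanishes permanently once $A$ has been applied.

The main obstacle in proving Theorem \ref{th:main} is that the growth need not be visible in powers of words, which are the source of the lower bounds in \cite{BeCoHa16,PrJu15}. Already in dimension two, every word can be power-bounded while $k=1$. We begin with systems having two diagonal blocks, each with bounded products. We show that unboundedness can always be concentrated at an idempotent of the compact monoid generated by the diagonal parts. This step needs no gap, and is in the spirit of the reduction to idempotents in finite semigroups \cite{Si90}. The gap then allows a single word of large norm to be repeated indefinitely without loss, with a short correcting word after each repetition. The idea of such corrections comes from \cite[Proposition 2.4]{Mo23}, where they are rotations of the plane. The general case is reduced to that of two blocks by means of the powers of $K$. The description of the exponent as a nilpotency index, and the expansion of a product of differences in Lemma \ref{le:power}, follow \cite{BeCoHa16}. Lemma \ref{le:finite}(i) adapts Rabin's argument for isolated cut-points \cite{Ra63}, and the subdivision used to prove Theorem \ref{th:main}(ii) is modelled on the asymptotic geometry of nilpotent groups \cite{Pa83}.

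\section{Proof of Theorems \ref{th:main} and \ref{th:alg}}

\subsection{Compact monoids with a spectral gap}

Let $x$ be a power-bounded element of a finite-dimensional unital complex algebra. We write $x^\omega$ for its spectral idempotent corresponding to the unit circle. By the Jordan decomposition and the recurrence of rotations of a torus, $x^q\to x^\omega$ along some sequence $q\to\infty$.

In this subsection let $R\subseteq M_d(\C)$ be any unital algebra and $K$ any nilpotent ideal, possibly zero. Since the trace vanishes on $K$, the traces of the powers of $x\in R$, and hence its characteristic polynomial, depend only on its class in $R/K$, and do so continuously. We may therefore speak of the $d$ eigenvalues of $p\in R/K$. Let $\nu(p)$ be the number of these which have modulus one.

\begin{lemma}\label{le:finite}
Let $\Sigma\subset R/K$ be a compact multiplicative submonoid such that all eigenvalues of its elements satisfy \eqref{eq:gap}. For $p,q\in\Sigma$ write $p\sim q$ if $\nu(xp)=\nu(xq)$ for every $x\in\Sigma$. Then:
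\begin{enumerate}[(i)]
\item The relation $\sim$ is compatible with multiplication. Its classes are open and closed in $\Sigma$, and there are at most $(30/(1-\theta))^{2d^3}$ of them.
\item If $e\in\Sigma$ is idempotent, $h\in e\Sigma e$ and $\nu(h)=\nu(e)$, then there exists $h^{-1}\in e\Sigma e$ such that $hh^{-1}=h^{-1}h=e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compatibility follows from the identity $\nu(xupv)=\nu(vxup)$. Define a seminorm on $R/K$ by $\|p\|_*:=\max_{x\in\Sigma}|\tr(xp)|$, and put $\delta:=\frac12((1-\theta)/6)^d$. We claim that $p\sim q$ whenever $p,q\in\Sigma$ and $\|p-q\|_*\leq\delta$.

Given $x\in\Sigma$, a telescoping sum gives $|\tr(xp)^j-\tr(xq)^j|\leq j\delta$ for all $j\geq1$. For $|\zeta|=1/2$ we have
\[\det(I-\zeta xp)=\exp\Big(-\sum_{j\geq1}\frac{\zeta^j}{j}\tr(xp)^j\Big),\]
and similarly for $xq$. The two exponents differ by at most $\delta$ and both determinants have modulus at most $(3/2)^d$, so the determinants differ by at most $(3/2)^d\delta$. By Cauchy's estimate their coefficients of $\zeta^j$ differ by at most $2^j(3/2)^d\delta$. The characteristic polynomials of $xp$ and $xq$ therefore differ on the unit disc by less than $2\cdot3^d\delta=((1-\theta)/2)^d$. By \eqref{eq:gap} each has modulus at least $((1-\theta)/2)^d$ on the circle of radius $(1+\theta)/2$, and Rouch\'e's theorem proves the claim.

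The classes are thus open, and hence also closed. Since $\|p\|_*\leq d$ on $\Sigma$ and $R/K$ has real dimension at most $2d^2$, comparison of volumes bounds their number by $(1+2d/\delta)^{2d^2}\leq(30/(1-\theta))^{2d^3}$. This proves (i).

For (ii), lift $e$ to an idempotent $\tilde e\in R$, which is possible because $K$ is nilpotent, and lift $h$ to $\tilde h\in\tilde eR\tilde e$. Since $\nu(h)=\rank\tilde e$, the spectral projection of $\tilde h$ for the unit circle is $\tilde e$. Hence $h^q\to h^\omega=e$ along some sequence $q\to\infty$, and any limit point of $h^{q-1}$ along that sequence is the required inverse.
\end{proof}

\subsection{The special case of two blocks}\label{ss:two}

By a \emph{two-block system} we mean a compact set $\A$ of block upper triangular matrices, with two diagonal blocks, such that the diagonal blocks of all words are uniformly bounded. Fix such a system throughout this subsection. Write $w=D(w)+N(w)$, where $D(w)$ is the block diagonal part and $N(w)$ is supported in the upper right block. Then
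\[D(uw)=D(u)D(w),\qquad N(uw)=N(u)D(w)+D(u)N(w).\]
The closure $\Sigma$ of the set of all $D(w)$ is a compact monoid. In this subsection we use the norm $v\mapsto\max_{p\in\Sigma}\|pv\|$ and its operator norm. Thus $\|p\|\leq1$ for $p\in\Sigma$, and
\begin{equation}\label{eq:sub}\|N(uw)\|\leq\|N(u)\|+\|N(w)\|.\end{equation}
If $\A$ has a spectral gap then so does $\Sigma$, and Lemma \ref{le:finite} applies with $K=0$. We write $p\preceq q$ if $p\in\Sigma q\Sigma$. This is a closed preorder on $\Sigma$.

Call $(p,X)$ a \emph{limit pair} if there are words $w_j$ and real numbers $L_j\to\infty$ such that
\begin{equation}\label{eq:pair}D(w_j)\to p,\qquad N(w_j)/L_j\to X.\end{equation}
We say that the pair has \emph{duration at most $t$} if these can be chosen with $\limsup|w_j|/L_j\leq t$, and that it is \emph{$t$-attainable} if in addition we can take $L_j=j$ for every $j\geq1$. A diagonal argument shows that each of these three properties passes to limits of $(p,X)$ and $t$. Each is also preserved by the operation $(p,X)\mapsto(upv,uXv)$ for $u,v\in\Sigma$: this is clear when $u$ and $v$ are the diagonal parts of words, and follows in general by taking limits.

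We will prove three propositions about limit pairs. The following lemma is used to move a pair to an idempotent and back.

\begin{lemma}\label{le:sandwich}
Let $x,y,z\in\Sigma$ satisfy $x\preceq xyz$ and $z\preceq xyz$. Then there exist an idempotent $e\in\Sigma$ and an element $b\in\Sigma e$ such that $yzb=e$ and
\[x(eYzb)yz=xYz\]
for every matrix $Y$.
\end{lemma}

\begin{proof}
The hypotheses imply that $x$, $z$, $yz$ and $xyz$ have equal rank. Write $x=axyzb_0$ with $a,b_0\in\Sigma$, so that $x=a^qx(yzb_0)^q$ for all $q\geq1$, and let $e:=(yzb_0)^\omega$. Passing to limits along a subsequence gives $x\in\Sigma e$ and $e\in yz\Sigma$. Thus $xe=x$, and $e=yzb$ for some $b\in\Sigma e$.

The image of $e$ lies in that of $yz$, and $\rank e\geq\rank x$, so these images coincide. Hence $eyz=yz$, which is to say $y(zbyz-z)=0$. Since $y$ is injective on the image of $z$, we obtain $zbyz=z$. Together with $xe=x$ this gives the result.
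\end{proof}

\begin{proposition}\label{pr:local}
If a two-block system is not Lyapunov stable, then it has a limit pair $(e,X)$ such that $e^2=e$ and $X=eXe\neq0$.
\end{proposition}

\begin{proof}
Let $U$ be the set of all $p\in\Sigma$ for which there are words with $D(w_j)\to p$ and $\|N(w_j)\|\to\infty$. It is nonempty and compact. The sets $\{q\in U\colon p\preceq q\}$ are compact, so every chain in $U$ has an upper bound. By Zorn's lemma there is a maximal $p\in U$, meaning that $p\preceq q\in U$ implies $q\preceq p$.

Take words $w_j$ associated with $p$. Replace each by a factor (that is, a consecutive subword) on which $\|N\|$ is greatest, and pass to a subsequence on which $D$ converges. The new limit belongs to $U$ and lies above $p$, so it too is maximal. We may therefore assume that $\|N(u)\|\leq L_j:=\|N(w_j)\|$ for every factor $u$ of $w_j$.

For large $j$ write $w_j=x_jy_jz_j$, where $x_j$ is the shortest left factor with $\|N(x_j)\|\geq\sqrt{L_j}$, and $z_j$ is the shortest right factor of the remainder with the same property. By \eqref{eq:sub} these exist, and both norms equal $\sqrt{L_j}+O(1)$. Along a subsequence, $D(x_j)$, $D(y_j)$, $D(z_j)$ and $N(y_j)/L_j$ converge to some $x,y,z$ and $Y$. Then $N(w_j)/L_j\to xYz$, so $xYz\neq0$.

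Now $x,z\in U$ and $p=xyz$, so maximality gives $x\preceq xyz$ and $z\preceq xyz$. Take $e$ and $b$ from Lemma \ref{le:sandwich} and put $X:=eYzb$. Since $(y,Y)$ is a limit pair, so is $(eyzb,eYzb)=(e,X)$. Clearly $X=eXe$, and $xXyz=xYz\neq0$.
\end{proof}

The next proposition uses the gap to repeat one word arbitrarily often with no accumulation of error.

\begin{proposition}\label{pr:repeat}
Suppose that a two-block system has a spectral gap, and let $(e,X)$ be a limit pair with $e^2=e$ and $X=eXe$.
\begin{enumerate}[(i)]
\item If $Xv_0\neq0$, then some trajectory from $v_0$ satisfies $\liminf\|v_n\|/n>0$.
\item If $(e,X)$ has duration at most $t$, then it is $t$-attainable.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\varepsilon>0$ be so small that $\nu$ is constant on the closed $2\varepsilon$-neighbourhood of $e$ in $\Sigma$. Choose a finite set $F$ of words such that $D(F)$ is $\varepsilon$-dense in $\Sigma$. Taking $j$ large in \eqref{eq:pair}, we obtain a word $w$ and a number $L>0$ such that
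\[\|D(w)-e\|\leq\varepsilon,\qquad\|N(w)-LX\|\leq\varepsilon L,\qquad\max_{u\in F}\big(\|N(u)\|+|u|\big)\leq\varepsilon L.\]
In case (ii) we also arrange that $|w|\leq(t+\varepsilon)L$.

Let $s_0$ be the empty word. We will choose $u_m\in F$ inductively so that the words $g_m:=u_mw$ and $s_m:=g_ms_{m-1}$ satisfy
\begin{equation}\label{eq:control}\|D(s_m)e-e\|\leq\varepsilon.\end{equation}
This inequality holds for $m=0$. If it holds for $m-1$, then $h:=eD(ws_{m-1})e$ satisfies $\|h-e\|\leq2\varepsilon$. By Lemma \ref{le:finite}(ii) it has an inverse $h^{-1}\in e\Sigma e$. Choose $u_m\in F$ with $\|D(u_m)-h^{-1}\|\leq\varepsilon$. Since $h^{-1}D(ws_{m-1})e=e$, we obtain \eqref{eq:control}.

We also have $\|h^{-1}-e\|=\|h^{-1}(e-h)\|\leq2\varepsilon$, so $\|D(u_m)-e\|\leq3\varepsilon$. It follows that
\[D(g_m)=e+O(\varepsilon),\qquad N(g_m)=LX+O(\varepsilon L),\]
where here and below the implied constants depend only on $\|X\|$. For $0\leq i\leq m$, applying \eqref{eq:control} at both $i$ and $m$ gives
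\[\|D(g_m\cdots g_{i+1})e-e\|\leq\|D(g_m\cdots g_{i+1})(e-D(s_i)e)\|+\|D(s_m)e-e\|\leq2\varepsilon.\]
Taking $i=1$ we deduce that $D(s_m)=e+O(\varepsilon)$ for all $m\geq1$. Since $X=eXe$, these estimates yield
\begin{equation}\label{eq:linear}N(s_m)=\sum_{i=1}^mD(g_m\cdots g_{i+1})N(g_i)D(s_{i-1})=mLX+O(\varepsilon mL).\end{equation}

To prove (i), fix $\varepsilon$ so small that \eqref{eq:linear} gives $\|s_mv_0\|\geq\frac12mL\|Xv_0\|-\|v_0\|$. In particular $|s_m|\to\infty$, and the words $s_m$, read from right to left, define a trajectory $(v_n)$. Let $\ell$ bound the lengths of the $g_m$. Given $n\geq1$, let $m$ be least such that $|s_m|\geq n$. Then $m\geq n/\ell$, and $\|s_mv_0\|\leq C\|v_n\|$ with $C$ independent of $n$ because $|s_m|-n<\ell$. This proves (i).

To prove (ii), consider $s_m$ with $m=\lfloor n/L\rfloor$. Its length is at most $(t+2\varepsilon)n$, and for all large $n$ it satisfies $D(s_m)=e+O(\varepsilon)$ and $N(s_m)/n=X+O(\varepsilon)$. Letting $\varepsilon$ tend to zero sufficiently slowly with $n$ gives the result.
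\end{proof}

The third proposition says that whatever can be achieved along some sequence of time scales can be achieved at all large time scales. It is needed only for Theorem \ref{th:main}(ii).

\begin{proposition}\label{pr:scales}
In a two-block system with a spectral gap, every limit pair of duration at most $t$ is $t$-attainable.
\end{proposition}

\begin{proof}
It suffices to prove $t'$-attainability for every $t'>t$, so we may assume that $|w_j|\leq tL_j$ in \eqref{eq:pair}. For $0\leq\alpha\leq\beta\leq t$, consider the factor of $w_j$ formed by the letters whose position, counted from the left, lies in $(\alpha L_j,\beta L_j]$. Let $P(\alpha,\beta)$ and $X(\alpha,\beta)$ be the limits of $D$ and $N/L_j$ on this factor along a fixed non-principal ultrafilter. They form a limit pair of duration at most $\beta-\alpha$, and $\|X(\alpha,\beta)\|\leq C(\beta-\alpha)$ by \eqref{eq:sub}. Call $[\alpha,\beta]$ \emph{good} if this pair is $(\beta-\alpha)$-attainable, and \emph{bad} otherwise. We will show that no interval is bad.

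Degenerate intervals are good. By concatenation of words, so is the union of two adjacent good intervals. Moreover, if $[\alpha,\beta]$ has good subintervals $[\alpha_i,\beta_i]$ with $\alpha_i\to\alpha$ and $\beta_i\to\beta$, then it is good. Indeed, the pairs
\[\big(P(\alpha,\beta),\;P(\alpha,\alpha_i)X(\alpha_i,\beta_i)P(\beta_i,\beta)\big)\]
are $(\beta-\alpha)$-attainable and converge to $(P(\alpha,\beta),X(\alpha,\beta))$.

For $p\in\Sigma$ let $\J(p)$ be the union of the $\sim$-classes which meet $\Sigma p\Sigma$. This is a closed ideal of the monoid $\Sigma$, and $p\preceq q$ implies $\J(p)\subseteq\J(q)$. By Lemma \ref{le:finite}(i) there are only finitely many such ideals. Suppose that bad intervals exist, and choose one whose value $p$ of $P$ makes $\J(p)$ maximal. Then the value of $P$ on each of its bad subintervals belongs to $\J(p)$.

Remove from this interval its longest good initial segment, and then remove the longest good final segment of what remains. These segments exist by the limit property above. We are left with a bad interval $[\alpha,\beta]$ such that $[\alpha,\alpha+\eta]$ and $[\beta-\eta,\beta]$ are bad for all small $\eta>0$. Choose $\eta_i\downarrow0$ such that
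\[P(\alpha,\alpha+\eta_i)\to x,\qquad(P,X)(\alpha+\eta_i,\beta-\eta_i)\to(y,Y),\qquad P(\beta-\eta_i,\beta)\to z.\]
Then $P(\alpha,\beta)=xyz$ and $X(\alpha,\beta)=xYz$, and $(y,Y)$ is a limit pair of duration at most $\beta-\alpha$. By the limit property again, after passing to a subsequence we may assume that all of the intervals $[\alpha+\eta_{i+1},\alpha+\eta_i]$ and $[\beta-\eta_i,\beta-\eta_{i+1}]$ are bad.

Let $g$ be a limit point of $P(\alpha+\eta_{i+1},\alpha+\eta_i)$. Then $g\in\J(p)$ and $xg=x$, so the idempotent $f_1:=g^\omega$ satisfies $f_1\in\J(p)$ and $xf_1=x$. In the same way there is an idempotent $f_2\in\J(p)$ with $f_2z=z$. Since $p\preceq xyz\preceq f_1yf_2$, both idempotents belong to $\J(f_1yf_2)$. Thus for $i=1,2$ there is $q\preceq f_1yf_2$ with $q\sim f_i$. Then $f_iqf_i\sim f_i$, and Lemma \ref{le:finite}(ii) gives $f_i\preceq f_iqf_i\preceq f_1yf_2$.

We may therefore apply Lemma \ref{le:sandwich} to $f_1,y,f_2$, obtaining $e$ and $b$. The pair $(eyf_2b,eYf_2b)=(e,eYf_2b)$ has duration at most $\beta-\alpha$, so it is $(\beta-\alpha)$-attainable by Proposition \ref{pr:repeat}(ii). Multiplying it on the left by $xf_1$ and on the right by $yf_2z$ produces $(xyz,xYz)$. Hence $[\alpha,\beta]$ is good, which is a contradiction.
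\end{proof}

\subsection{The ideal $K$}

For the rest of this section let $\A$ satisfy the hypotheses of Theorem \ref{th:main}, and let $R$ be the algebra spanned by its words. Consider the ideals of $R$ modulo which the set of all words is bounded. One such ideal is
\[\{x\in R\colon\tr(xy)=0\text{ for all }y\in R\},\]
because $R$ is spanned by finitely many words and $|\tr(wu)|\leq d$ for all words $w,u$. This ideal consists of nilpotent matrices, and so is nilpotent. The intersection of two ideals with the stated property again has that property. There is therefore a smallest one, and it is nilpotent. We denote it by $K$, and show below that it is the ideal of Theorem \ref{th:alg}. Let $k$ be the largest integer with $K^k\neq0$. Then $k<d$.

Let $\Sigma$ be the closure of the set of words in $R/K$. It satisfies the hypotheses of Lemma \ref{le:finite}, and we write $M$ for the number of its $\sim$-classes.

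If $K'$ is an ideal with $K^2\subseteq K'\subseteq K$, then $\A$ acts by left multiplication on $R/K'$, preserving $K/K'$. The induced actions on $K/K'$ and $R/K$ factor through $R/K$, so after choosing a complement to $K/K'$ we obtain a two-block system. It has a spectral gap, since every eigenvalue of left multiplication by $w$ is an eigenvalue of $w$. Its diagonal part $D$ is a faithful representation of $R/K$, so the monoid of \S\ref{ss:two} may be identified with $\Sigma$. If $K'\neq K$ then, by the minimality of $K$, this system is not Lyapunov stable.

\begin{proposition}\label{pr:ideal}
The ideal $K$ is generated by the radicals $\rad R_s$. This remains true if the words $s$ and $w$ used to define them are restricted to have length at most $Md^2$.
\end{proposition}

\begin{proof}
Let $s$ be a nonempty word and let $f$ be the image of $E_s$ in $R/K$. Then $f=s^\omega\in\Sigma$, and a word $w$ is neutral for $s$ precisely when $\nu(fwf)=\nu(f)$. In that case $fwf$ lies in the group of units of $f\Sigma f$, by Lemma \ref{le:finite}(ii). The image of $R_s$ in $R/K$ is therefore the span of a bounded group, and hence is semisimple. The image of $\rad R_s$ is a nilpotent ideal in it, so $\rad R_s\subseteq K$.

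Let $K_0\subseteq K$ be the ideal generated by those $\rad R_s$ with $|s|\leq M$, and suppose that $K_0\neq K$. Then also $K':=K_0+K^2\neq K$, since otherwise iteration would give $K=K_0+K^j$ for all $j\geq1$. Apply Proposition \ref{pr:local} to the two-block system on $R/K'$. We obtain a limit pair $(e,X)$ with $e^2=e$ and $X=eXe\neq0$, together with words $w_j$ and numbers $L_j$ as in \eqref{eq:pair}.

For large $j$ the word $w_j$ is nonempty and $w_j\sim e$. Let $s$ be a shortest nonempty word with $s\sim e$. Its nonempty left factors are pairwise inequivalent, so $|s|\leq M$. The class of $e$ is a closed subsemigroup, so $f:=s^\omega\sim e$. It follows that $fw_jf\sim f$ for large $j$, and hence that $E_sw_jE_s\in R_s$.

Now $R_s\cap K$ is a nilpotent ideal of $R_s$, so it lies in $\rad R_s\subseteq K'$. The maps from $R_s$ to $R/K$ and to $R/K'$ thus have the same kernel. The sequence $E_sw_jE_s$ is bounded modulo $K$, and is therefore bounded modulo $K'$. On the other hand
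\[N(E_sw_jE_s)=fN(w_j)f+O(1)=L_j\big(fXf+o(1)\big),\]
so $fXf=0$ and consequently $(efe)X(efe)=0$. But $efe\sim e$, so $efe$ is invertible in $e\Sigma e$ and $X=0$. This contradiction shows that $K_0=K$.

It remains to restrict the length of $w$. Let $[w]$ be its $\sim$-class, and consider the elements $[w]\otimes w$ of the algebra $\C[\Sigma/{\sim}]\otimes R$, whose dimension is at most $Md^2$. The span of those with $|w|\leq n$ increases strictly with $n$ until it becomes constant. Hence every word is a linear combination of equivalent words of length at most $Md^2$. Since neutrality depends only on $[w]$, these words suffice to generate each $R_s$.
\end{proof}

Suppose now that $k\geq1$. Choose subspaces $V_j$ such that $K^j=V_j\oplus K^{j+1}$ for $0\leq j\leq k$, where $V_0$ has a basis consisting of words and including the empty word. Let $\pi_j\colon R\to V_j$ be the projections of the decomposition $R=V_0\oplus\cdots\oplus V_k$.

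Left multiplication is block triangular for this decomposition. Its diagonal blocks are the actions on $K^j/K^{j+1}$, which factor through $R/K$ and so are uniformly bounded on words. Expanding the action of $w$ on $I\in V_0$ expresses $\pi_j(w)$ as a sum of $O((1+|w|)^j)$ terms. Each term is a product of at most $j$ off-diagonal blocks of letters and at most $j+1$ diagonal blocks of words, applied to $I$. Therefore
\begin{equation}\label{eq:upper}\|\pi_j(w)\|\leq C(1+|w|)^j\qquad(0\leq j\leq k).\end{equation}
The next two lemmas provide matching lower bounds.

\begin{lemma}\label{le:span}
There exists $c>0$ such that for all sufficiently large $n$ and every linear functional $\phi$ on $V_1$,
\[\max_{|w|\leq n}|\phi(\pi_1w)|\geq cn\|\phi\|.\]
\end{lemma}

\begin{proof}
If not, then by compactness of the unit sphere and \eqref{eq:upper} there are a single functional $\phi\neq0$ and a sequence $n_i\to\infty$ such that $\max_{|w|\leq n_i}|\phi(\pi_1w)|=o(n_i)$. The set
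\[K':=\{x\in K\colon\phi(\pi_1(uxv))=0\text{ for all }u,v\in R\}\]
is an ideal with $K^2\subseteq K'\subsetneq K$. If $F$ is a finite set of words spanning $R$, then
\[x\mapsto\|\pi_0x\|+\sum_{u,v\in F}|\phi(\pi_1(uxv))|\]
defines a norm on $R/K'$. In this norm the words of length at most $n_i/2$ are uniformly $o(n_i)$. But Propositions \ref{pr:local} and \ref{pr:repeat}(i) show that the two-block system on $R/K'$ has a trajectory with $\liminf\|v_n\|/n>0$, which is a contradiction.
\end{proof}

\begin{lemma}\label{le:power}
Let $P\in R$ and $r\geq0$ satisfy $PK^r\neq0$ and $PK^{r+1}=0$. Then there exists $c>0$ such that $\max_{|u|\leq n}\|Pu\|\geq cn^r$ for all sufficiently large $n$.
\end{lemma}

\begin{proof}
If $r=0$ we take the empty word. Otherwise, the product $Px_1\cdots x_r$ with $x_i\in K$ depends only on the classes of the $x_i$ modulo $K^2$. Hence there are $x_1,\ldots,x_r\in V_1$ and a linear functional $\psi$ with $\psi(Px_1\cdots x_r)\neq0$. Applying Lemma \ref{le:span} to each of the $r$ variables in turn, we obtain words $w_1,\ldots,w_r$ of length at most $n/r$ such that
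\[P\,\pi_1(w_1)\cdots\pi_1(w_r)=P(w_1-\pi_0w_1)\cdots(w_r-\pi_0w_r)\]
has norm at least $c'n^r$, where $c'>0$ is independent of $n$. Each $\pi_0w_i$ is a combination, with bounded coefficients, of the fixed words forming the basis of $V_0$. For large $n$ the right-hand side is thus a combination, with bounded coefficients, of boundedly many matrices $Pu$ with $|u|\leq n$. One of these has norm at least $cn^r$.
\end{proof}

\subsection{The proof of Theorems \ref{th:main} and \ref{th:alg}}

We show that Theorem \ref{th:main} holds with the integer $k$ defined in the previous subsection. Theorem \ref{th:alg} then follows from Proposition \ref{pr:ideal}, since $Md^2\leq(60/(1-\theta))^{2d^3}$. If $k=0$ then $K=0$, so $(a_n)$ is bounded. As $a_n\geq1$, all three assertions follow. We assume from now on that $k\geq1$.

\medskip\noindent\textbf{Proof of (i).}
The upper bound is immediate from \eqref{eq:upper}. Lemma \ref{le:power} supplies large words of length at most $n$, and we must lengthen them without causing cancellation.

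By Proposition \ref{pr:ideal} we have $K=\sum_sRE_sK$, so there is a nonempty word $s$ such that $E:=E_s$ satisfies $EK^k\neq0$. Take the multiplicative Jordan decomposition $sE=Z(E+T)$ in the algebra $ERE$. Here $Z$ and $T$ commute, $T$ is nilpotent, and the positive and negative powers of $Z$ in $ERE$ are bounded. With the convention $T^0:=E$,
\[Z^{-q}s^q=\sum_{j\geq0}\binom qjT^j.\]
This polynomial in $q$ is bounded modulo $K$, so $T\in K$. Let $m\in\{0,\ldots,k\}$ be greatest such that $T^mK^{k-m}\neq0$, and put $r:=k-m$. For a word $u$ of length at most $\ell$, where $\ell\geq1$, the estimate \eqref{eq:upper} and the choice of $m$ give
\[\|T^ju\|\leq C\ell^{k-j}\quad(j<m),\qquad\|T^ju\|\leq C\ell^{k-j-1}\quad(m<j\leq k).\]

Fix $\tau\in(0,1/2)$. For large $n$, Lemma \ref{le:power} with $P=T^m$ provides a word $u$ such that $|u|\leq\tau n$ and $\|T^mu\|\geq c(\tau n)^r$. Let $q:=\lceil(n-|u|)/|s|\rceil$, so that $n/(2|s|)\leq q\leq n$. The length of $s^qu$ lies between $n$ and $n+|s|$, so $\|s^qu\|\leq Ca_n$. Separating the term $j=m$ from the others, we find
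\[C_1a_n\geq\|Z^{-q}s^qu\|\geq c_1\tau^rn^k-C_2\tau^{r+1}n^k-C_2n^{k-1},\]
where $c_1,C_1,C_2>0$ are independent of $\tau$ and $n$. Choosing $\tau<c_1/(2C_2)$ gives the lower bound for all large $n$. For the remaining $n$ we use $a_n\geq1$.

\medskip\noindent\textbf{Proof of (ii).}
Let $b_n:=\max_{|w|\leq n}\|w\|$ and $\gamma:=\limsup b_n/n^k$, which is finite and positive by (i). Choose $n_j\to\infty$ and words $w_j$ with $|w_j|\leq n_j$ and $\|w_j\|/n_j^k\to\gamma$. Fix $m\geq k$ and cut each $w_j$ into $m$ factors of length at most $\lceil n_j/m\rceil$.

Consider the two-block system on $R/K^2\cong V_1\oplus V_0$, in which $D(w)$ and $N(w)$ send $I$ to $\pi_0w$ and $\pi_1w$ respectively. After passing to a subsequence, each of the $m$ sequences of factors defines a limit pair of duration at most $1/m$, with $L_j=n_j$. Let $p_i\in V_0$ and $x_i\in V_1$ be the limits of $\pi_0$ and $\pi_1/n_j$ on the $i$th factor. By Proposition \ref{pr:scales} there are words $u_1,\ldots,u_m$, depending on $n$, such that
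\begin{equation}\label{eq:pieces}|u_i|\leq(1+o(1))\frac nm,\qquad\pi_0u_i\to p_i,\qquad\frac{\pi_1u_i}{n}\to x_i\end{equation}
as $n\to\infty$ through all integers. The factors of $w_j$ satisfy the same conditions along $n=n_j$.

Let $W$ be the coefficient of $\zeta^k$ in $(p_1+\zeta x_1)\cdots(p_m+\zeta x_m)$. We claim that along any sequence of $n$ for which \eqref{eq:pieces} holds,
\begin{equation}\label{eq:top}\limsup\|n^{-k}u_1\cdots u_m-W\|\leq C/m,\end{equation}
where $C$ does not depend on $m$. Expand $u_1\cdots u_m$ into the terms $\pi_{j_1}(u_1)\cdots\pi_{j_m}(u_m)$. Those with $\sum j_i>k$ vanish, and those with $\sum j_i<k$ are $o(n^k)$. Those with $\sum j_i=k$ and every $j_i\leq1$ add up to $n^k(W+o(1))$.

Each remaining term has $\sum j_i=k$ and at most $k-1$ nonzero indices, so there are $O(m^{k-1})$ of them. Since $K^{k+1}=0$, such a term is unchanged when a run $\pi_0(u_a)\cdots\pi_0(u_b)$ is replaced by $\pi_0(u_a\cdots u_b)$, which is congruent to it modulo $K$. After these replacements the term has at most $2k$ factors. By \eqref{eq:upper} its norm is $O((n/m)^k)$ for large $n$, with a constant independent of $m$. This proves \eqref{eq:top}.

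Applying \eqref{eq:top} to the words $w_j$ gives $\|W\|\geq\gamma-C/m$. Applying it to the words $u_1\cdots u_m$, which have length at most $(1+o(1))n$, then gives $\liminf b_n/n^k\geq\gamma-2C/m$. Since $m$ was arbitrary, (ii) follows.

\medskip\noindent\textbf{Proof of (iii).}
Write $V:=\C^d$. The action of $\A$ on $V/K^2V$ preserves $KV/K^2V$, and defines a two-block system with a spectral gap. If this system were Lyapunov stable, then the words would be bounded modulo the annihilator of $V/K^2V$, and so that annihilator would contain $K$. This would give $KV=K^2V=\cdots=0$, contradicting $k\geq1$. Propositions \ref{pr:local} and \ref{pr:repeat}(i) therefore provide a trajectory in $V/K^2V$ with $\liminf\|v_n\|/n>0$. Lifting its initial vector and its switching states gives the required trajectory in $V$. The proof of both theorems is complete.\qed

\section{Proof of Corollary \ref{co:classes} and Theorem \ref{th:converse}}

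\subsection{The proof of Corollary \ref{co:classes}}

It suffices to show that each $\B$ has a spectral gap. Every eigenvalue of a nonempty product from $\B$ has modulus at most $\varrho(\B)\leq1$, which settles (a). The product of the nonzero eigenvalues of an integer matrix is a nonzero integer, so if none of them has modulus greater than one then all have modulus one. This settles (b). In (c), the modulus of any eigenvalue is a product of numbers from a fixed finite subset of $[0,1]$. In (d), any modulus greater than $\theta$ is a power of a number from such a set. In both cases the moduli cannot accumulate at $1$ from below.

In case (e) we use two classical results. A finitely generated subgroup of $GL_d(\C)$ with no non-abelian free subgroup has a solvable subgroup of finite index \cite{Ti72}. A solvable subgroup of $GL_d(\C)$ has a triangularisable subgroup of finite index \cite[Chapter 3]{We73}. The group $\Gamma$ generated by $\B$ thus has a triangularisable normal subgroup $\Gamma_0$ of some finite index $m$. Let $\chi_i\colon\Gamma_0\to\C^\times$ be its diagonal entries, and let $\Psi$ be the set of homomorphisms $g\mapsto|\chi_i(xgx^{-1})|$ with $x\in\Gamma$. This set is finite, since each such map depends only on $i$ and the coset of $x$. If $w$ is a word over $\B$ which lies in $\Gamma_0$, then each $\psi(w)$ with $\psi\in\Psi$ is the modulus of an eigenvalue of $w$, and so is at most $1$.

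If such a word has $|w|>m$, then two of its first $m+1$ left factors lie in the same coset. Hence $w=xuy$ with $u\in\Gamma_0$ and $1\leq|u|\leq m$. The shorter word $xy$ lies in $\Gamma_0$, and $\psi(w)=\psi(xux^{-1})\psi(xy)$. By induction, $\psi(w)$ is a product of elements of the finite set
\[\{\psi'(u)\colon\psi'\in\Psi,\ u\text{ a word in }\Gamma_0,\ |u|\leq m\}\subset(0,1].\]
These products do not accumulate at $1$ from below. Finally, if $\lambda$ is an eigenvalue of an arbitrary word $w$, then $w^m\in\Gamma_0$ and $|\lambda|^m=\psi(w^m)$ for some $\psi\in\Psi$. Thus $\B$ has a spectral gap.\qed

\subsection{The proof of Theorem \ref{th:converse}}

We use $\Sigma$ to build a version of the two-dimensional example of Guglielmi and Zennaro \cite{GuZe01}. Since $\Sigma$ is compact and has no spectral gap, there are $P_j\in\Sigma$ and unit vectors $v_j$ such that $P_jv_j=\lambda_jv_j$, with $0<|\lambda_j|<1$ and $|\lambda_j|\to1$. We may assume that $v_j\to v$. Given $\rho\in(0,1)$, choose positive integers $q_j$ with $|\lambda_j|^{q_j}\to\rho$. Any limit point of $P_j^{q_j}$ belongs to $\Sigma$ and has $v$ as an eigenvector, with eigenvalue of modulus $\rho$. Every $\rho\in(0,1)$ therefore occurs in the compact set
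\[\A:=\left\{\begin{pmatrix}P&z(1-\rho)^{1-\alpha}v\\0&z\end{pmatrix}\colon P\in\Sigma,\ |z|=1,\ 0\leq\rho\leq1,\ Pv=\rho zv\right\}.\]

Consider a product $A_n\cdots A_1$ of elements of $\A$, with parameters $\rho_i$ and $z_i$. Its diagonal blocks are uniformly bounded, and its upper right block is $z_1\cdots z_n\,\sigma v$, where
\[\sigma=\sum_{i=1}^n(1-\rho_i)^{1-\alpha}\rho_{i+1}\cdots\rho_n.\]
The numbers $t_i:=(1-\rho_i)\rho_{i+1}\cdots\rho_n$ have a telescoping sum which is at most $1$. As in \cite[Lemma 3.3]{CoSt26}, H\"older's inequality gives $\sigma\leq\sum_it_i^{1-\alpha}\leq n^\alpha$. On the other hand, for $n\geq2$ the choice $\rho_1=\cdots=\rho_n=1-1/n$ gives
\[\sigma=n^\alpha\big(1-(1-1/n)^n\big)\geq n^\alpha/2.\]
Hence $a_n\asymp n^\alpha$, and in particular $\varrho(\A)=1$.\qed

\end{document}
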